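# Statistical Limits of Shortlisting in Contextual Pricing with Endogenous Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** When past prices have reacted to past demand, predict-then-optimize has a regret guarantee of order $k\log n/\Lambda_n$, where $k$ is the number of contextual features and $\Lambda_n$ measures the variation in the data. We ask what changes if the analyst may recommend a short list of prices. For linear demand with exogenous contexts and constant noise variance, a second price replaces the penalty $k\log n$ by its square root, and no longer list of fixed length improves the order. The two prices come from one quadratic equation, which needs no tuning and no knowledge of the historical policy. If the context acts through an unknown $s$-smooth function of $d<4s$ variables, the penalty for estimating the price sensitivity falls from $n^{d/(d+2s)}$ to $n^{d/(d+4s)}$, up to logarithms. Each rate has a matching lower bound.

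**Keywords** Contextual pricing · Endogeneity · Predict-then-optimize · List estimation · Minimax regret

**Mathematics Subject Classification (2020)** 90C15 · 62C20

## 1 Introduction

A seller who faces linear demand and observes a context $\zeta\in\mathbb R^k$ would like to solve

$$\min_{x\in\mathcal X}\ \Phi(x;\theta^*),\qquad \Phi(x;\theta)=-x\,(a^\top\zeta+bx),\quad \theta=(a,b). \tag{1}$$

The parameter $\theta^*$ must be learned from $n$ periods in which prices were set in response to earlier sales. This is the running example of Cao, Gao and Yang [5], who allow any such dependence. Their Theorems 1 and 4 bound the regret of predict-then-optimize (PTO) by $O(k\log n/\Lambda_n)$, up to logarithms of $k$, where $\Lambda_n$ is the smallest eigenvalue of the design matrix. Prices fixed in advance would give $O(1/\Lambda_n)$. The factor $k\log n$ is thus a penalty for endogeneity, and no estimator avoids it in general [11].

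The guarantee is empty when $\Lambda_n\lesssim k\log n$. In that range, [5] discusses only the case $\Lambda_n=0$, where every price sensitivity fits the data. This leads to our question: *when endogenous data cannot single out a good price, how many prices must be listed to include one?*

Down to $\Lambda_n\approx\sqrt{k\log n}$, the answer is two. Below that level, no fixed number is enough. Most of the penalty is therefore the cost of one binary ambiguity. The table gives the minimax penalty on the squared error of the price sensitivity.

| Contexts | One candidate | Any fixed number $\ge2$ |
|---|---|---|
| $k$ regular features | $k\log n$ | $\sqrt{k\log n}$ |
| $k$ segments, each seen $T\ge 11$ times | $k\log T$ | $\sqrt{k\log T}$ |
| $s$-smooth effect, $d<4s$ (up to logarithms) | $n^{d/(d+2s)}$ | $n^{d/(d+4s)}$ |

As in [5], the historical prices are arbitrary. In other respects our setting is narrower: demand is linear in one price, contexts do not react to demand, and the sharp rates assume constant noise variance. We show that neither of the last two conditions can simply be dropped, and we give a version for heteroskedastic noise that discards high-leverage periods.

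Section 3 constructs the two candidates. Section 4 bounds their error and shows that it is optimal. Section 5 treats the regret and nonparametric context effects.

### 1.1 Related Literature

The logarithmic penalty for adaptive least squares goes back to Lai and Wei [13], and [1] gives its finite-sample form. Lattimore [14] showed that the continuous-time version of this bound cannot be improved. Khamaru et al. [11] proved a lower bound of order $k\log n$ for every point estimator, on a specially constructed design. Our one-candidate bounds are versions of these results and serve as the benchmark. The contribution of this paper is the second column of the table.

Better point estimates are available when the feedback is restricted. Lin et al. [15] remove the factor $k$ when the other covariates are independent of the adaptive ones, which excludes prices that respond to the current context. Mikusheva and Sølvsten [16] correct the bias under linear feedback with finitely many lags.

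Our estimator borrows from econometrics. It uses recursive residuals [4] and forward orthogonal deviations [3]. With fixed effects, its linear branch is the double filter estimator [9], and its quadratic branch is related to the moments of Ahn and Schmidt [2]. In autoregressive panels, it is known that quadratic moments can have two solutions [8] and that the rate $n^{-1/4}$ appears at a unit root [12]. We show that one linear and one quadratic moment can be paired so that no price sequence weakens both. This gives a finite-sample bound over all feedback rules, which we prove optimal.

Our lower bound uses Gaussian innovations, in the spirit of feedback coding [17] and of the constructions in [11, 14]. Lists of estimates are common in robust statistics [6], where the ambiguity comes from corrupted observations. Here no observation is corrupted. The two-item menus of [7] serve a different purpose, which is to enrich the feedback collected online.

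## 2 Model Setup

### 2.1 Endogenous Prices

We observe

$$\xi_i=\zeta_i^\top a^*+b^*X_i+\epsilon_i,\qquad i=1,\dots,n, \tag{2}$$

or $\xi=Za^*+b^*X+\epsilon$ in vector form. The matrix $Z$ is deterministic and has rank $k<n$. Exogenous random contexts are covered by conditioning. Let $\mathcal H_i=\sigma(X_1,\xi_1,\dots,X_{i-1},\xi_{i-1},X_i)$.

**Assumption 1** *For all $i$ and all real $t$, $\mathbb E[e^{t\epsilon_i}\mid\mathcal H_i]\le e^{t^2\sigma^2/2}$.*

**Assumption 2** *The variances $\mathbb E[\epsilon_i^2\mid\mathcal H_i]$ all equal the same unknown constant.*

The pricing policy is unknown. It may be randomized, and it may reflect the past manager's knowledge of $\theta^*$. Put $G_i=\sum_{j\le i}\zeta_j\zeta_j^\top$ and $M=I-ZG_n^{-1}Z^\top$. The *price dispersion* is

$$S_n=X^\top MX=\min_{v}\|X-Zv\|^2\ \ge\ \Lambda_n:=\lambda_{\min}\big([Z,X]^\top[Z,X]\big).$$

The contexts enter our bounds through the leverages $\ell_i=\zeta_i^\top G_i^{+}\zeta_i\in[0,1]$, where $+$ denotes the pseudoinverse. Let $\ell_i'$ be the same quantity with time reversed, and set

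$$\Gamma=\sum_i\ell_i,\qquad \bar\Gamma=\sum_i(\ell_i+\ell_i'),\qquad \tau=\frac1{n-k}\sum_i\sqrt{(1-\ell_i)(1-\ell_i')}.$$

We have $\Gamma\ge k$, because $\ell_i=1$ whenever the rank of $G_i$ increases. Also $\tau\ge1-\bar\Gamma/n$.

*Example 1* Let $\zeta_i$ indicate one of $k$ customer segments, each observed $T\ge11$ times in any order. The $t$-th visit to a segment has leverage $1/t$. Hence $\Gamma=k\sum_{t\le T}1/t\ge3k$, $\bar\Gamma=2\Gamma$, and $\tau\ge\frac{T-2}{2(T-1)}\ge\frac14$. ♣

### 2.2 Shortlists

A *$J$-list* is a possibly randomized map from the data to numbers $b_1,\dots,b_J$. For $\Lambda>0$, let $\mathfrak r_J(\Lambda)$ be the infimum of all $r$ for which some $J$-list satisfies

$$\mathbb P\Big\{S_n\ge\Lambda,\ \min_j|b_j-b^*|^2>r\Big\}\le\frac14 \tag{3}$$

for every parameter and every process obeying (2) and Assumptions 1 and 2. The list may depend on $Z$, $\sigma$ and $\Lambda$. Prices and parameters are unrestricted here, and Section 5.1 treats bounded ones.

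The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

## 3 Statistical Estimation

We remove the contexts twice, once using only the past and once using only the future. Let

$$\mathcal N_i=\{v\in\mathbb R^n: Z^\top v=0,\ v_j=0\text{ for }j>i\}.$$

The projection of the coordinate vector $e_i$ onto $\mathcal N_i$ has squared length $1-\ell_i$. Let the $i$-th row of $R$ be this projection scaled to unit length, or zero if $\ell_i=1$. Define $F$ in the same way with time reversed. Then $R$ is lower triangular and $F$ is upper triangular.

We use one of two pairs of matrices.

- *Plain version.* Set $U=R^\top F$ and $B=\tau M$.
- *Robust version.* Let $\mathcal I=\{i:\ell_i,\ell_i'\le1/2\}$. Let $B$ be the orthogonal projection onto the vectors of $\ker Z^\top$ supported on $\mathcal I$. Set $U=R^\top DF$, where $D$ is diagonal with $D_{ii}=B_{ii}/(R_{ii}F_{ii})$ on $\mathcal I$ and zero elsewhere.

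Write $\tau_n=X^\top BX/S_n$. In the plain version, $\tau_n=\tau$. In the robust version, it is the observed share of the dispersion that remains when only the periods in $\mathcal I$ are kept.

When $\tau_n>0$, the candidates are defined as follows. If $X^\top UX\ge\frac12X^\top BX$, set

$$\widehat b_1=\widehat b_2=\frac{X^\top U\xi}{X^\top UX}. \tag{4}$$

Otherwise, let $\widehat b_1,\widehat b_2$ be the real parts of the two roots of

$$q(b):=(\xi-bX)^\top(B-U)(\xi-bX)=0. \tag{5}$$

For comparison, $\widehat b_0=X^\top M\xi/S_n$ denotes the least squares estimate used in [5].

## 4 Accuracy of the Candidates

The argument has three steps. Proofs are given in Section 6.

(I) Because $U$ is triangular, $X^\top U\epsilon$ is a martingale sum under any feedback. So (4) is accurate when its denominator is large.

(II) If that denominator is small, the leading coefficient of $q$ is large. Since $q(b^*)$ is a martingale sum of size $\sqrt{\bar\Gamma}$, the truth is close to a root.

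(III) Conversely, a manager can set prices so that the law of the data depends on the price sensitivity only through its square.

The first two steps rest on the following algebraic facts.

**Lemma 1** *In both versions, $U$ is upper triangular, $UZ=U^\top Z=BZ=0$, $\|U^\top X\|^2\le4S_n$ and $\tau_n\le1$. The matrix $A=B-U$ satisfies $\|A\|\le3$ and $\|A\|_F\le7\sqrt{\bar\Gamma}$. It has zero trace in the plain version and zero diagonal in the robust version.*

For later use, we allow a deterministic specification error $\omega\in\mathbb R^n$.

**Theorem 1** *Suppose $\xi=Za^*+b^*X+\omega+\epsilon$ and Assumption 1 holds. Use the robust version, or use the plain version and add Assumption 2. Fix $\Lambda>0$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$, if $S_n\ge\Lambda$ then*

$$|\widehat b_0-b^*|^2\le C\,\frac{\sigma^2\,\Gamma\log(1/\delta)+\|\omega\|^2}{\Lambda},$$

*and if moreover $\tau_n>0$ then*

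$$|\widehat b_1-b^*|\;|\widehat b_2-b^*|\le C\,\frac{\sigma^2\sqrt{\bar\Gamma}\,\log(1/\delta)+\|\omega\|^2}{\tau_n^2\,\Lambda}. \tag{6}$$

Inequality (6) bounds the squared error of the better candidate. It also says that the worse one candidate is, the better the other must be. In Example 1, if one error is of order $\sigma\sqrt{\Gamma/\Lambda}$, the other is $O(\sigma/\sqrt\Lambda)$, as if prices had been fixed in advance.

For step (III), take $k\times k$ matrices $P_0\succ0$ and $Q_1,\dots,Q_n\succeq0$. Call them *admissible* if, for every $|\Delta|\le1/2$, the recursion

$$P_i^-=P_{i-1}-\Delta^2Q_i,\qquad P_i=\big((P_i^-)^{-1}+\zeta_i\zeta_i^\top\big)^{-1} \tag{7}$$

has $P_i^-\succ0$ throughout. For independent $g_i\sim N(0,Q_i)$, put $W_i=\zeta_i^\top(g_1+\dots+g_i)$, and define

$$\Omega=\operatorname{Cov}(W),\qquad K=I+ZP_0Z^\top,\qquad H=K^{-1/2}\Omega K^{-1/2}.$$

**Lemma 2** *For admissible matrices and $|\Delta|\le1/2$, the vector $W$ can be constructed jointly with $\alpha\sim N(0,P_0)$ and $\epsilon$ so that:*

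(I) *each $\epsilon_i$ is $N(0,1)$ and independent of $(\alpha,W_1,\dots,W_i,\epsilon_1,\dots,\epsilon_{i-1})$;*

(II) *the vector $Y=Z\alpha+\Delta W+\epsilon$ is independent of $W$ and has law $N(0,K-\Delta^2\Omega)$.*

*In particular, $\Omega\preceq4K$.*

Given $\alpha$, prices $X=\rho W$ and demands $\xi=Y$ therefore obey (2) and both assumptions, with $\sigma=1$, $a^*=\alpha$ and $b^*=\Delta/\rho$. After averaging over $\alpha$, the sign of $\Delta$ is invisible, and its size is visible only through a change of covariance of order $\Delta^2$.

**Lemma 3** *In the setting of Lemma 2, let $\mathcal S$ be a positive semidefinite quadratic form with $\mathcal E=\mathbb E\,\mathcal S(W)>0$. Let $h\ge\max\{1,\|H\|_F\}$, $\rho^2=200\Lambda/\mathcal E$ and $\beta=\Delta/\rho$.*

- *If $J=1$, draw $\Delta$ uniformly from $\{\pm1/2\}$ and put $r=\mathcal E/\Lambda$.*
- *If $J\ge2$, draw $\Delta$ uniformly from $[-\Delta_0,\Delta_0]$, where $\Delta_0^2=1/(8h)$, and put $r=\mathcal E/(hJ^2\Lambda)$.*

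*Then every list $\beta_1,\dots,\beta_J$ computed from $(W,Y)$ satisfies*

$$\mathbb P\Big\{\mathcal S(\rho W)\ge\Lambda,\ \min_j|\beta_j-\beta|^2>cr\Big\}\ge\frac38 .$$

**Lemma 4** *For $\lambda>0$, put $V_i=\lambda I+G_i$ and $\Gamma_\lambda=\sum_i\zeta_i^\top V_i^{-1}\zeta_i$. The choice $P_0=\lambda^{-1}I$, $Q_i=V_{i-1}^{-1}-V_i^{-1}$ is admissible. It satisfies $\|H\|_F^2\le4\Gamma_\lambda$ and*

$$\Gamma_\lambda-k-\Big(\sqrt k+\sqrt{\lambda\operatorname{tr}G_n^{-1}}\Big)^2\ \le\ \mathbb E\|MW\|^2\ \le\ \Gamma_\lambda .$$

Together these results give the square-root law.

**Theorem 2** *Let $Z$ be any context matrix with $\Gamma\ge3k$ and $\tau>0$. For all $\Lambda>0$ and $J\ge2$,*

$$c\,\frac{\sigma^2\Gamma}{\Lambda}\le\mathfrak r_1(\Lambda)\le C\,\frac{\sigma^2\Gamma}{\Lambda},
\qquad
c\,\frac{\sigma^2\sqrt\Gamma}{J^2\Lambda}\le\mathfrak r_J(\Lambda)\le C\,\frac{\sigma^2\sqrt{\bar\Gamma}}{\tau^2J^2\Lambda}.$$

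The bounds match when $\bar\Gamma=O(\Gamma)$ and $\tau$ is bounded away from zero. The second candidate then gains a factor of order $\sqrt\Gamma$. Further candidates gain only what comes from placing a finer grid on an interval.

*Example 2* In Example 1, fix $T$, let $k$ grow, and take $\Lambda$ proportional to $n$. Then $\mathfrak r_1\asymp\sigma^2$, so no estimator is uniformly consistent. Yet $\mathfrak r_2\asymp\sigma^2n^{-1/2}$. ♣

The next result explains the restrictions in our model.

**Proposition 1** (I) *Add to (2) an endogenous feature $X_i'$, observed before $\xi_i$, with an unknown coefficient. In (3), replace $S_n$ by $\lambda_{\min}([X,X']^\top M[X,X'])$. If $\Gamma\ge\max\{3k,C\}$, then $\mathfrak r_J(\Lambda)\ge c\sigma^2\Gamma/(J^2\Lambda)$ for all $J$.*

(II) *In Example 1 without Assumption 2, $\mathfrak r_J(\Lambda)\ge c\sigma^2k/(J^2\Lambda)$ for all $J$.*

By part (II), the factor $\tau_n$ cannot be removed from (6) for the robust version.

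## 5 Performance Guarantees

### 5.1 Regret

For a candidate $b$, put $\widehat a(b)=G_n^{-1}Z^\top(\xi-bX)$, and let $\widehat x(b)$ solve (1) with the parameter $(\widehat a(b),b)$. PTO recommends $\widehat x(\widehat b_0)$. Our shortlist is $\{\widehat x(\widehat b_1),\widehat x(\widehat b_2)\}$, computed with the plain version.

**Assumption 3** *Every context has first coordinate one and satisfies $\|\zeta_i\|^2\le\kappa k$. For $\kappa k\log n\le i\le n$, the Gram matrices of the first $i$ contexts and of the last $i$ contexts have their eigenvalues in $[i/2,2i]$.*

For example, take i.i.d. contexts with an intercept, $\mathbb E\,\zeta_i\zeta_i^\top=I$ and $\|\zeta_i\|^2=O(k)$. By the matrix Chernoff inequality [18], they satisfy Assumption 3 with probability tending to one, for a large enough constant $\kappa$.

Fix $\sigma=1$, $\mathcal X=[0,2]$, and a new context $\zeta$ with first coordinate one and $\|\zeta\|\le\kappa$. Consider the processes obeying Assumptions 1 and 2 for which $\|a^*\|\le4$, $b^*\in[-2,-1/2]$, and both the historical prices and $x^*=-\zeta^\top a^*/(2b^*)$ lie in $\mathcal X$. Define the minimax regret $\mathfrak R_J(\Lambda)$ over this class as in (3), using lists of prices, the event $\{\Lambda_n\ge\Lambda\}$, and the loss $\min_j\Phi(x_j;\theta^*)-\Phi(x^*;\theta^*)$.

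**Theorem 3** *Fix $\kappa$, $\eta\in(0,1)$ and $J\ge2$. Let Assumption 3 hold with $k\le n^{1-\eta}$, and let $1\le\Lambda\le n^{1-\eta}$. For large $n$, with constants depending only on $\kappa,\eta,J$,*

$$\mathfrak R_1(\Lambda)\asymp\min\Big\{1,\frac{k\log n}{\Lambda}\Big\},\qquad
\mathfrak R_J(\Lambda)\asymp\min\Big\{1,\frac{\sqrt{k\log n}}{\Lambda}\Big\}.$$

*PTO attains the first rate, and the two-price shortlist attains the second.*

*Proof* For $i\ge\kappa k\log n$ we have $\ell_i\le2\kappa k/i$, and the same holds in reversed time. Thus $\bar\Gamma\le Ck\log n$ and $\tau\to1$.

Let $\widehat v=G_n^{-1}Z^\top X$. Prices in $[0,2]$ give $\|\widehat v\|^2\le\|X\|^2/\lambda_{\min}(G_n)\le8$. For any $(v,w)\in\mathbb R^k\times\mathbb R$,

$$\|Zv+wX\|^2=\|Z(v+w\widehat v)\|^2+w^2S_n,\qquad \|v\|^2+w^2\le2\|v+w\widehat v\|^2+17w^2 .$$

Therefore

$$\tfrac1{17}\min\{n/2,S_n\}\le\Lambda_n\le S_n. \tag{8}$$

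*Upper bounds.* The regret of $x=\widehat x(b)$ equals $|b^*|(x-x^*)^2$, which is at most $8$. Since $x$ is optimal for the fitted parameter,

$$|b^*|(x-x^*)^2\le(x-x^*)\Big[\zeta^\top G_n^{-1}Z^\top\epsilon+(b-b^*)(x+x^*-\zeta^\top\widehat v)\Big].$$

The regret is thus at most $C\big((\zeta^\top G_n^{-1}Z^\top\epsilon)^2+|b-b^*|^2\big)$. The first term has expectation $O(1/n)$. Theorem 1 and (8) bound the second.

*Lower bounds.* Apply Lemma 4 with $\lambda=n^{1-\eta/2}$. For integers $m$ with $\lambda\le m\le n/16$,

$$\sum_{m<i\le16m}\zeta_i^\top V_i^{-1}\zeta_i\ge\operatorname{tr}\big(I-V_{16m}^{-1}V_m\big)\ge k/2 .$$

Hence $\Gamma_\lambda\asymp k\log n$. Since $\lambda\operatorname{tr}G_n^{-1}\le k$, also $\mathcal E=\mathbb E\|MW\|^2\asymp k\log n$. Now use Lemma 3 with $\mathcal S(W)=\|MW\|^2$, $h=2\sqrt{\Gamma_\lambda}$, and $17\Lambda$ in place of $\Lambda$.

The minimax regret is nonincreasing in $\Lambda$. We may therefore assume that $\Lambda$ is at least a large multiple of $k\log n$ for one price, or of $\sqrt{k\log n}$ for $J$ prices. Then $|\beta|\le1/2$, and still $\Lambda=O(n^{1-\eta}\log n)$. Set

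$$X=\mathbf 1+\rho W,\qquad b^*=-1+\beta,\qquad a^*=(2-\beta)e_1+\alpha .$$

This gives $\xi=2\cdot\mathbf 1-X+Y$, so the data are a fixed function of $(W,Y)$.

We have $\operatorname{Var}(\rho W_i)\le\rho^2\kappa k/\lambda=O(n^{-\eta/2})$ and $\mathbb E\|\alpha\|^2=k/\lambda\to0$. So clipping the prices to $[0,2]$ changes the data with probability $o(1)$. The optimal price satisfies

$$|x^*-\chi(\beta)|\le|\zeta^\top\alpha|,\qquad \chi(\beta):=\frac12+\frac1{2(1-\beta)}\in\Big[\frac56,\frac32\Big],$$

so the parameter belongs to the class with probability $1-o(1)$.

Given prices $x_j$, clip them to the range of $\chi$ and apply $\chi^{-1}$ to obtain numbers $\beta_j$. Since $\chi'\ge2/9$,

$$|\beta_j-\beta|\le\tfrac92\big(|x_j-x^*|+|\zeta^\top\alpha|\big),$$

and $|\zeta^\top\alpha|=O_{\mathbb P}(\lambda^{-1/2})=o_{\mathbb P}(\Lambda^{-1/2})$. By Lemma 3 and (8), with probability at least $3/8-o(1)$ we have $\Lambda_n\ge\Lambda$ and every listed price has regret of at least the stated order. Some parameter in the class therefore has failure probability above $1/4$. □

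### 5.2 Nonparametric Context Effects

Nonparametric classes are raised as an open direction in [5]. Consider

$$\xi_i=f(u_i)+b^*X_i+\epsilon_i,$$

where $\sigma=1$ and $f$ lies in the unit Hölder ball of order $s$ on $[0,1]^d$. Let $u_1,\dots,u_N$ enumerate the grid $\{1/m,\dots,1\}^d$, and let the grid be visited twice, so that $u_{N+i}=u_i$ and $n=2N$. Define $\mathfrak r_J(\Lambda)$ by (3), with $S_n$ replaced by the within-context dispersion

$$\mathcal S(X)=\frac12\sum_{i\le N}(X_i-X_{N+i})^2 .$$

For prices fixed in advance, differencing the two visits gives squared error $O(1/\Lambda)$.

**Theorem 4** *Let $d<4s$ and $J\ge2$. For large $n$, up to powers of $\log n$ and constants depending on $s$ and $d$,*

$$\mathfrak r_1(\Lambda)\asymp\frac{n^{d/(d+2s)}}{\Lambda},\qquad
\mathfrak r_J(\Lambda)\asymp\frac{n^{d/(d+4s)}}{J^2\Lambda}.$$

For $\Lambda\asymp n$, these are the classical squared rates for *estimating* $f$ and for *testing* whether $f=0$ [10].

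*Proof* Divide the unit cube into $k$ congruent cubes. In every use below, $k\le n^{1-\eta}$ for some $\eta=\eta(s,d)>0$, because $d<4s$.

*Upper bounds.* Let the columns of $Z$ span the piecewise polynomials of degree less than $s$. Then $S_n\ge\mathcal S(X)$. By Taylor's theorem, the specification error satisfies $\|\omega\|^2\le Cnk^{-2s/d}$.

We claim that $\bar\Gamma\le Ck\log n$. Leverages can be computed cell by cell and in any basis, so we use monomials in the integer coordinates $mu_i$. The product of the nonzero eigenvalues of a cell's Gram matrix is then an integer between $1$ and $n^C$. An observation that leaves the rank unchanged multiplies this product by $1/(1-\ell_i)\ge e^{\ell_i}$. The rank changes at most $C$ times per cell, so each cell contributes at most $C\log n$ in either time direction. This proves the claim, and hence $\tau\to1$.

Theorem 1 now gives the numerators $k\log n+nk^{-2s/d}$ for one candidate and $\sqrt{k\log n}+nk^{-2s/d}$ for two. Take $k\asymp n^{d/(d+2s)}$ and $k\asymp n^{2d/(d+4s)}$, respectively. Longer lists are formed as in Section 6.4.

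*Lower bounds.* In cell $j$, place a rescaled copy $\varphi_j$ of a fixed smooth bump, with height $k^{-s/d}$. Then $\sum_jt_j\varphi_j$ lies in the Hölder ball whenever $\max_j|t_j|\le c$. Moreover,

$$N_j^2:=\sum_{i\le N}\varphi_j(u_i)^2\ge cnk^{-1-2s/d}.$$

Let $Z$ have entries $\varphi_j(u_i)/N_j$, so that each visit of the grid has Gram matrix $I$. For $v\in(0,1]$, take $P_0=vI$, $Q_{N+1}=\frac v{1+v}I$, and all other $Q_i=0$. This choice is admissible because $Q_{N+1}=P_N$. It gives

$$\mathcal E=\mathbb E\,\mathcal S(W)\ge kv/4,\qquad \|H\|_F\le\|\Omega\|_F\le v\sqrt k .$$

With probability $1-o(1)$ we have $\max_j\alpha_j^2\le4v\log n$. On that event, $f=\sum_j\alpha_j\varphi_j/N_j$ lies in the Hölder ball, provided $v\log n\le cnk^{-1-2s/d}$.

For one candidate, this condition allows $v=1$ and $k\asymp(n/\log n)^{d/(d+2s)}$. For $J\ge2$, it allows $v=k^{-1/2}$ and $\sqrt k\asymp(n/\log n)^{d/(d+4s)}$, with $h=1$. Lemma 3, applied with $X=\rho W$ and $\xi=Y$, gives both bounds. □

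## 6 Proofs for Section 4

### 6.1 Proof of Lemma 1

The spaces $\mathcal N_i$ are nested, and their dimension grows by at most one at each step. Row $i$ of $R$ lies in $\mathcal N_i$ and is orthogonal to $\mathcal N_{i-1}$. It is nonzero exactly when the two spaces differ. The nonzero rows therefore form an orthonormal basis of $\ker Z^\top$, so

$$RZ=0,\qquad R^\top R=M,\qquad R_{ii}=\sqrt{1-\ell_i}.$$

Row $i$ of $R-I$ has squared norm at most $2-2\sqrt{1-\ell_i}\le2\ell_i$. The same facts hold for $F$ with $\ell_i'$. Consequently,

$$\|R-I\|_F^2\le2\Gamma,\qquad \|I-R^\top F\|_F\le\|I-R\|_F+\|I-F\|_F\le2\sqrt{\bar\Gamma}. \tag{9}$$

Take $D=I$ in the plain version. In both versions $0\le D_{ii}\le2$, and $U=R^\top DF$ is a product of upper triangular matrices. This gives the triangularity of $U$, the identities involving $Z$, and the bounds $\|U\|\le2$ and $\|U^\top X\|^2\le4\|RX\|^2=4S_n$.

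In the plain version, $\operatorname{tr}U=\tau(n-k)$, so $\operatorname{tr}A=0$. Since $U=MUM$ is a contraction, $\tau\le1$. Also $\tau M$ is the Frobenius projection of $U$ onto the multiples of $M$. Hence

$$\|A\|_F\le\|M-U\|_F=\|M(I-U)M\|_F\le2\sqrt{\bar\Gamma}.$$

In the robust version, $U_{ii}=R_{ii}D_{ii}F_{ii}=B_{ii}$ for every $i$. Furthermore, $|\mathcal I^c|\le2\bar\Gamma$ and $\sum_{i\in\mathcal I}(1-B_{ii})\le k\le\bar\Gamma$. Thus $\|I-B\|_F^2=\operatorname{tr}(I-B)\le3\bar\Gamma$. On $\mathcal I$ we have $R_{ii}F_{ii}\ge1/2$, so

$$|1-D_{ii}|\le2(1-B_{ii})+2(\ell_i+\ell_i').$$

As $|1-D_{ii}|\le1$ everywhere, $\|I-D\|_F^2\le6\bar\Gamma$. With (9), this gives $\|A\|_F\le(\sqrt3+2+\sqrt6)\sqrt{\bar\Gamma}\le7\sqrt{\bar\Gamma}$.

In both versions $0\preceq B\preceq M$, which gives $\tau_n\le1$ and $\|A\|\le3$. □

### 6.2 Proof of Theorem 1

We use three standard concentration facts. Put $L=\log(2/\delta)$.

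**Lemma 5** *Under Assumption 1, each of the following holds with probability at least $1-\delta$.*

(I) *If each $y_i$ is $\mathcal H_i$-measurable and $t>0$ is fixed, then $|y^\top\epsilon|\le\sigma(t\|y\|^2/2+L/t)$.*

(II) *For a deterministic matrix $N$, $\|N\epsilon\|^2\le4\sigma^2\|N\|_F^2L$.*

(III) *Let $A$ be deterministic. If it has zero diagonal, or if it has zero trace and Assumption 2 holds, then $|\epsilon^\top A\epsilon|\le C\sigma^2\|A\|_FL$.*

*Proof* Successive conditioning gives $\mathbb E\exp(\pm t\,y^\top\epsilon/\sigma-t^2\|y\|^2/2)\le1$. Markov's inequality yields (I).

For a fixed unit vector $v$, the variable $v^\top\epsilon$ is $\sigma$-sub-Gaussian, so $\mathbb E\exp((v^\top\epsilon)^2/4\sigma^2)\le\sqrt2$. The ratio $\|N\epsilon\|^2/\|N\|_F^2$ is a convex combination of such squares. Jensen's and Markov's inequalities yield (II).

The off-diagonal part of $\epsilon^\top A\epsilon$ is $y^\top\epsilon$ with $y_i=\sum_{j<i}(A_{ij}+A_{ji})\epsilon_j$. By (II), $\|y\|^2\le8\sigma^2\|A\|_F^2L$. Part (I) with $t=1/(2\sigma\|A\|_F)$ then bounds it by $4\sigma^2\|A\|_FL$.

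In the zero-trace case, the diagonal part equals $\sum_iA_{ii}(\epsilon_i^2-\mathbb E[\epsilon_i^2\mid\mathcal H_i])$. The centered squares are conditionally sub-exponential, with moment generating function at most $e^{Ct^2\sigma^4}$ for $|t|\le c/\sigma^2$. Take $t=\pm cA_{ii}/(\sigma^2\|A\|_F)$ in period $i$ and apply Markov's inequality. This bounds the diagonal part by $C\sigma^2\|A\|_FL$. Replacing $\delta$ by $\delta/3$ completes (III). □

We now prove Theorem 1. Lemma 5 is used a bounded number of times, so rescaling $\delta$ changes only $C$. Write $\epsilon'=\epsilon+\omega$.

Suppose each $y_i$ is $\mathcal H_i$-measurable and $\|y\|^2\le4S_n$. Lemma 5(I) with $t=\sqrt{L/\Lambda}$ shows that, on $\{S_n\ge\Lambda\}$,

$$\frac{|y^\top\epsilon'|}{S_n}\le\frac{3\sigma\sqrt L+2\|\omega\|}{\sqrt\Lambda}. \tag{10}$$

By triangularity, this applies to $y=RX$ and to $y=U^\top X$.

For least squares,

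$$S_n(\widehat b_0-b^*)=(RX)^\top\epsilon'+(RX)^\top(R-I)\epsilon'.$$

The first term is covered by (10). The second is at most $\sqrt{S_n}\,(\|(R-I)\epsilon\|+2\|\omega\|)$ in absolute value. Lemma 5(II) and (9) give the bound on $\widehat b_0$.

If rule (4) applies, then

$$|\widehat b_1-b^*|=\frac{|X^\top U\epsilon'|}{X^\top UX}\le\frac{2\,|(U^\top X)^\top\epsilon'|}{\tau_nS_n},$$

and (6) follows from (10).

Otherwise, $q$ has leading coefficient $X^\top AX=X^\top BX-X^\top UX>\tau_nS_n/2$. Let $z_1,z_2\in\mathbb C$ be its roots. Then

$$|\widehat b_1-b^*|\,|\widehat b_2-b^*|\le|z_1-b^*|\,|z_2-b^*|=\frac{|q(b^*)|}{X^\top AX}\le\frac{2|q(b^*)|}{\tau_n\Lambda}.$$

Because $AZ=A^\top Z=0$,

$$q(b^*)=\epsilon^\top A\epsilon+\omega^\top(A+A^\top)\epsilon+\omega^\top A\omega .$$

By Lemmas 1 and 5, these three terms are bounded in absolute value by $C\sigma^2\sqrt{\bar\Gamma}L$, by $18\|\omega\|^2+\sigma^2L$ (take $t=1/\sigma$), and by $3\|\omega\|^2$. Since $\tau_n\le1$, inequality (6) follows. □

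### 6.3 Proofs of Lemmas 2–4

*Proof of Lemma 2* Draw $\alpha\sim N(0,P_0)$ and, independently, $\epsilon\sim N(0,I)$. Put $z=Z\alpha+\epsilon$. We construct the $g_i$ in order, maintaining the property that $\alpha$ has law $N(\mu_i,P_i)$ given $\mathcal O_i=\sigma(g_1,z_1,\dots,g_i,z_i)$. Initially $\mu_0=0$.

With a fresh independent vector $\eta_i$, set

$$g_i=-\Delta Q_iP_{i-1}^{-1}(\alpha-\mu_{i-1})+\eta_i,\qquad \eta_i\sim N\big(0,\ Q_i-\Delta^2Q_iP_{i-1}^{-1}Q_i\big).$$

The last matrix is positive semidefinite because $\Delta^2Q_i\preceq P_{i-1}$. The vectors $g_1,\dots,g_i$ do not involve $\epsilon_i$, which proves (I).

Given $\mathcal O_{i-1}$, the vector $g_i$ has law $N(0,Q_i)$, and its covariance with $\alpha$ is $-\Delta Q_i$. Hence $\alpha+\Delta g_i$ is conditionally independent of $g_i$, with covariance $P_i^-$. Once $g_i$ is revealed, $\alpha$ has law $N(\mu_{i-1}-\Delta g_i,P_i^-)$.

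The innovation $\nu_i=z_i-\zeta_i^\top(\mu_{i-1}-\Delta g_i)$ is therefore a centered Gaussian, independent of $\mathcal O_{i-1}$ and $g_i$. Conditioning on it gives the covariance $P_i$ in (7) and the mean

$$\mu_i=\mu_{i-1}-\Delta g_i+P_i\zeta_i\nu_i .$$

This closes the induction and shows that $g_1,\nu_1,\dots,g_n,\nu_n$ are independent. Summing the updates gives

$$Y_i=z_i+\Delta W_i=\nu_i+\zeta_i^\top\sum_{j<i}P_j\zeta_j\nu_j .$$

So $Y$ is a centered Gaussian vector independent of $W$. Finally, $z=Y-\Delta W$ has covariance $K$, whence $\operatorname{Cov}(Y)=K-\Delta^2\Omega$. Taking $\Delta=1/2$ gives $\Omega\preceq4K$. □

*Proof of Lemma 3* The variable $\mathcal S(W)/\mathcal E$ is a convex combination of independent $\chi_1^2$ variables. Its Laplace transform at $t$ is thus at most $(1+2t)^{-1/2}$. Taking $t=100$ gives

$$\mathbb P\{\mathcal S(\rho W)<\Lambda\}\le\sqrt{e/201}<1/8 .$$

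For $J=1$, the two values of $\Delta$ produce the same law of $(W,Y)$. Any estimate therefore has error at least $1/(2\rho)$ with probability at least $1/2$.

For $J\ge2$, let $\mathbb P_\Delta$ be the law of $(W,Y)$. The eigenvalues $t_j$ of $\Delta^2H$ are at most $1/8$, so

$$\mathrm{KL}(\mathbb P_\Delta\,\|\,\mathbb P_0)=\frac12\sum_j\big(-t_j-\log(1-t_j)\big)\le\frac12\Delta^4\|H\|_F^2 .$$

By Pinsker's inequality, $\mathbb P_\Delta$ is within $1/16$ of $\mathbb P_0$ in total variation. If the data had law $\mathbb P_0$, the list would be independent of $\beta$. Intervals of radius $\Delta_0/(8J\rho)$ around its $J$ points cover at most $1/8$ of the range of $\beta$. Under the true law, they therefore miss $\beta$ with probability at least $13/16$.

In both cases, subtracting $1/8$ for the dispersion event leaves at least $3/8$. □

*Proof of Lemma 4* We show by induction that $P_i\succeq\frac12V_i^{-1}$, which holds for $i=0$. The induction hypothesis and the matrix arithmetic–harmonic mean inequality give

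$$P_i^-\succeq\tfrac12V_{i-1}^{-1}-\tfrac14Q_i=\tfrac14\big(V_{i-1}^{-1}+V_i^{-1}\big)\succeq(V_{i-1}+V_i)^{-1}.$$

Thus $P_i^-\succ0$ and $P_i^{-1}\preceq V_{i-1}+V_i+\zeta_i\zeta_i^\top=2V_i$. This proves admissibility.

Put $\bar g=\sum_ig_i$ and $p=W-Z\bar g$, so that $p_i=-\zeta_i^\top\sum_{j>i}g_j$. The covariances telescope, and we obtain

$$\mathbb E\|p\|^2=\Gamma_\lambda-\operatorname{tr}(V_n^{-1}G_n),\qquad \lambda\,\mathbb E\|\bar g\|^2=\operatorname{tr}(V_n^{-1}G_n)\le k .$$

Now $W^\top K^{-1}W=\min_v\{\|W-Zv\|^2+\lambda\|v\|^2\}$. Choosing $v=\bar g$ and taking expectations gives $\operatorname{tr}H\le\Gamma_\lambda$. Lemma 2 gives $\|H\|\le4$, so $\|H\|_F^2\le4\Gamma_\lambda$.

Next,

$$\|MW\|^2=\|p\|^2-\|G_n^{-1/2}Z^\top p\|^2,\qquad Z^\top p=\lambda\bar g-\sum_iV_{i-1}g_i .$$

By the Sherman–Morrison formula, $V_{i-1}Q_iV_{i-1}\preceq\zeta_i\zeta_i^\top$. So the last sum has covariance at most $G_n$, while $\lambda\bar g$ has covariance at most $\lambda I$. Minkowski's inequality gives

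$$\mathbb E\|G_n^{-1/2}Z^\top p\|^2\le\Big(\sqrt k+\sqrt{\lambda\operatorname{tr}G_n^{-1}}\Big)^2,$$

and both bounds on $\mathbb E\|MW\|^2$ follow. □

### 6.4 Proof of Theorem 2

Theorem 1 with $\delta=1/4$ gives the upper bounds for one and two candidates. For $J>2$, let $r$ be the right side of (6). Cut each interval $[\widehat b_j-\sqrt r,\widehat b_j+\sqrt r]$ into $\lfloor J/2\rfloor$ equal pieces and list their midpoints. When (6) holds, one midpoint is within $3\sqrt r/J$ of $b^*$.

For the lower bounds, rescale so that $\sigma=1$. Since $\zeta_i$ lies in the range of $G_i$, we have $\Gamma_\lambda\uparrow\Gamma$ as $\lambda\downarrow0$. The lower bound in Lemma 4 then tends to $\Gamma-2k\ge\Gamma/3$. Fix $\lambda$ so small that $\mathcal E=\mathbb E\|MW\|^2\ge\Gamma/4$.

Apply Lemma 3 with $\mathcal S(W)=\|MW\|^2$, $h=2\sqrt\Gamma$, $X=\rho W$ and $\xi=Y$. The failure probability, averaged over $(\alpha,\Delta)$, is at least $3/8$. It therefore exceeds $1/4$ for some parameter. □

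### 6.5 Proof of Proposition 1

Again take $\sigma=1$.

(I) Use the construction of Section 6.4 with $\Delta=1/2$. Let $W'$ be a copy of $W$, independent of everything else. For an angle $\varphi$, set

$$X=\rho(W\cos\varphi-W'\sin\varphi),\qquad X'=\rho(W\sin\varphi+W'\cos\varphi).$$

Give $X$ and $X'$ the coefficients $\cos\varphi/(2\rho)$ and $\sin\varphi/(2\rho)$. Then $\xi=Y$. The vectors $W,W',Y$ are independent, and $W,W'$ have the same centered Gaussian law. The law of $(X,X',\xi)$ therefore does not depend on $\varphi$.

Because $M\Omega M\preceq4MKM=4M$, the Gram matrix of $(MW,MW')$ has mean $\mathcal EI_2$ and entries of variance at most $8\mathcal E$. For $\Gamma$ large, Chebyshev's inequality shows that its smallest eigenvalue is at least $\mathcal E/2$ with probability at least $7/8$. Choose $\rho^2=2\Lambda/\mathcal E$ and draw $\cos\varphi$ uniformly from $[-1,1]$. The covering argument of Lemma 3 gives the claim.

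(II) Let $\eta_1,\dots,\eta_k$ be independent fair signs, and set $\rho^2=2\Lambda/k$. Put $b^*=\Delta/\rho$ with $\Delta$ uniform on $[-1,1]$. On the first visit to segment $j$, use price $0$ and noise $\Delta\eta_j$. On later visits, use price $\rho\eta_j$ and zero noise.

Assumption 1 holds, and $S_n=k\rho^2(1-1/T)\ge\Lambda$. Every demand in segment $j$ equals $a_j^*+\Delta\eta_j$. Draw $a^*\sim N(0,vI)$. As $v\to\infty$, the laws of the data for different $\Delta$ become uniformly close in total variation. The same covering argument applies. □

## 7 Conclusion

For linear demand with exogenous contexts and constant noise variance, feedback from demand to prices mainly creates a choice between two explanations of the data. Reporting both reduces the penalty for endogeneity to its square root, and longer lists only refine the two candidates.

Three questions remain open. Our construction uses linearity in the price, so it does not cover the logit model of [5]. With several endogenous variables, Proposition 1 rules out the same gain for lists of fixed length, but we have not determined the best trade-off between length and accuracy. Finally, our lower bounds use policies that the analyst does not know, and we have not determined whether lists can do better when the policy is disclosed.
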